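\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\kk}{\mathfrak k}
\newcommand{\mm}{\mathfrak m}
\newcommand{\bH}{\mathfrak b_H}
\newcommand{\ea}{\mathfrak a}
\newcommand{\jx}{\langle\xi\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\begin{document}
\title[Efficient Estimation of the Stationary Density of a fDE]{Efficient Estimation of the Stationary Density of a Differential Equation Driven by the Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
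\begin{abstract}
We find the exact local asymptotic minimax integrated risk for the stationary density of a dissipative equation driven by a fractional Brownian motion of index $H\neq 1/2$, and we construct estimators which attain it. In contrast with the Brownian case, the usual projection and kernel estimators are inefficient for every smooth drift. For $H<1/2$, their efficiency at high frequencies is $u\cot u$ with $u=\pi(1/2-H)$. For $H>1/2$, long memory affects a single scalar: once the mean is known, the optimal risk on a time horizon $T$ drops from order $T^{2H-2}$ to order $1/T$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $X$ be the stationary solution of
\begin{equation}\label{main}
X_t=X_0+\int_0^tb(X_s)ds+\sigma B_t,
\end{equation}
where $B$ is a fractional Brownian motion of known index $H\in(0,1)\setminus\{1/2\}$, $\sigma>0$ is known, and the unknown drift $b$ is smooth and dissipative. We want to estimate the density $f$ of $X_0$ from $X_{t_1},\dots,X_{t_n}$, where $t_i=i\Delta_n$, $\Delta_n\to0$ and $T:=n\Delta_n\to\infty$.

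For $H=1/2$ and a continuous record, the answer is classical. The optimal integrated risk is of order $1/T$, its constant is known, and kernel and local time estimators attain it (Kutoyants \cite{K04}, Chapter 4). For $H\neq1/2$, Bertin et al. \cite{BKPV} studied adaptive kernel estimators and Marie \cite{M21} studied adaptive projection estimators. With $\bH:=1\wedge(2-2H)$, the variance bound of \cite{M21} for $m$ trigonometric functions is of order $m^4T^{-\bH}$. Amorino et al. \cite{ANPS} obtained faster rates for kernel estimators, still slower than $T^{-\bH}$ by a power of $T$, and Pag\`es and Panloup \cite{PP26} bounded the Wasserstein error of the occupation measure. These results are upper bounds for estimators built from the empirical measure. They leave open how well $f$ can be estimated, and whether smoothing the empirical measure is the right method.

We answer both questions in terms of the derivative $R$ of the map $b\mapsto f$ and of the Fisher information $\I$ for the drift. Let $\mathfrak V(b)$ be the squared Hilbert--Schmidt norm of $R$ with respect to $\I$, on a hyperplane specified in Section \ref{s2}. We prove that $0<\mathfrak V(b)<\infty$, and that the local minimax integrated risk is equivalent to $\mathfrak C(b)/r_n$ in each of the following cases:
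\begin{equation}\label{table}
\begin{array}{llll}
{\rm(A)}&H<1/2:&r_n=T,&\mathfrak C(b)=\mathfrak V(b);\\
{\rm(B)}&H>1/2:&r_n=T^{2-2H},\quad&\mathfrak C(b)=\lambda_H\sigma^2\|R1\|^2;\\
{\rm(C)}&H>1/2,\ \E(X_0)\textrm{ known}:\quad&r_n=T,&\mathfrak C(b)=\mathfrak V(b).
\end{array}
\end{equation}
Here $\lambda_H:=2H\Gamma(3-2H)\Gamma(H+1/2)/\Gamma(3/2-H)$. The usual projection and kernel estimators miss the constant in (A) and (B), and they miss the rate in (C). In case (A), the efficiency of the empirical characteristic function at frequency $\xi$ converges, as $\xi\to\infty$, to a limit which does not depend on $b$:
\[
\pi\alpha\cot(\pi\alpha)<1\quad\textrm{with}\quad\alpha:=1/2-H.
\]

The lower bounds and the inefficiency results hold for every smooth dissipative drift. The upper bounds require a small enough sampling step (Assumption \ref{a2}). In cases (A) and (C) they also require $b''$ to be known outside some unknown compact set, as when $b$ is affine near $\pm\infty$ (Assumption \ref{a3}).

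The closest efficiency results are parametric. Local asymptotic normality for (\ref{main}) is due to Liu, Nualart and Tindel \cite{LNT} for $H>1/2$ and to Chiba \cite{C18} for $1/4<H<1/2$, and $\I$ is their information in spectral form. For linear drifts, the special rate of the mean is known (see Chiba and Takabatake \cite{CT22} and the references there), and moment estimators are compared with the maximum likelihood estimator in Hu, Nualart and Zhou \cite{HNZ}. In case (B) we combine the optimal weights of Adenstedt \cite{A74} and Norros et al. \cite{NVV} with a reduction principle in the spirit of Dehling and Taqqu \cite{DT89}. Improving a density estimator by plugging in a fitted model is an idea from time series; see Schick and Wefelmeyer \cite{SW07}.

Section \ref{s2} introduces $R$ and $\I$. The lower bound is proved in Section \ref{s3}, and it is attained in Section \ref{s4}. Section \ref{s5} returns to the projection estimators.
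\\
\\
\textbf{Notations:}
\begin{enumerate}
\item $\|.\|$ is the norm of $\mathbb L^2(\R^j)$, and $\|.\|_p$ that of $\mathbb L^p(\Omega)$ for $p<\infty$. We put $|g|_k:=|g(0)|+\sum_{j=1}^k\|g^{(j)}\|_\infty$.
\item $\mm(g):=\E(g(X_0))$, and $g$ is called centered if $\mm(g)=0$.
\item $e_\xi(x):=e^{i\xi x}$ and $\jx:=1+|\xi|$. The Fourier transform is $a^\wedge(\lambda):=\int a(t)e^{-i\lambda t}dt$, and $\check a(t):=a(-t)$.
\item For $t>0$, $\kk_a(t):=t^{a-1}/\Gamma(a)$ and $d(t):=t^{H-1/2}\wedge t^{H-3/2}$. Both vanish for $t\leqslant0$.
\item $\zeta$ is smooth, even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The function $\rho$ is a smooth probability density supported in $[1/2,1]$, and $\rho_\epsilon:=\epsilon^{-1}\rho(./\epsilon)$.
\item The positive constants $c,C$ may change from line to line.
\end{enumerate}

\section{Preliminaries: linear response and Fisher information}\label{s2}
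We first bound the Malliavin derivatives of $X$, then define $R$, $\I$ and $\mathfrak V(b)$. The following assumption is in force throughout.

\begin{assumption}\label{a1}
The drift $b$ is smooth, $|b|_k<\infty$ for every $k$, and $b'\leqslant-\kappa$ for some $\kappa>0$.
\end{assumption}

We use the Mandelbrot--Van Ness representation
\[
\sigma B_t=\varsigma\int_\R(\kk_{1-\alpha}(t-s)-\kk_{1-\alpha}(-s))dW_s,\qquad\varsigma^2:=\sigma^2\Gamma(2H+1)\sin(\pi H),
\]
and let $(\F_t)$ be the filtration of the increments of $W$. The stationary solution is the unique solution on $\R$ with at most polynomial growth at $-\infty$. It is an adapted, shift-equivariant function of the noise, hence ergodic, and it has moments of all orders (see \cite{GKN,H05}). So $\|X_t-X_s\|_p\leqslant C_p|t-s|^H$. For another drift $\beta$, we write $X^\beta$, $f_\beta$ and $\mu_\beta:=\E(X_0^\beta)$.

Let $D$ be the Malliavin derivative with respect to $W$, $D_h$ the derivative in the direction $h$, $W(h):=\int h\,dW$, and
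\[
J_{s,t}:=\exp\left(\int_s^tb'(X_r)dr\right).
\]
The derivatives of a solution with respect to the noise or to the drift solve linear equations with coefficient $b'(X)\leqslant-\kappa$. They converge as the starting time tends to $-\infty$, which justifies the differentiations below. In Lemmas \ref{mall} and \ref{avg}, the constants depend on $b$ only through $\kappa$ and finitely many $|b|_k$.

\begin{lemma}\label{mall}
Let $j,N\in\mathbb N$, $\tau\in(0,1]$ and $h=\tau^{-1/2}\mathbf 1_{[t-\tau,t]}$.
\begin{enumerate}
\item For $s<t$, almost surely, $\|D^jD_sX_t\|\leqslant Cd(t-s)$ and $\|D^jJ_{s,t}\|\leqslant Ce^{-\kappa(t-s)/2}$.
\item $D_hX_t\geqslant c\tau^H$ and, for every $G\in\mathbb D^{N,2}$,
\begin{equation}\label{osc}
|\E(Ge^{i\xi X_t}|\F_{t-\tau})|\leqslant C(1+|\xi|\tau^H)^{-N}\sum_{j\leqslant N}\E(\|D^jG\|^2|\F_{t-\tau})^{1/2}.
\end{equation}
\item For $\lambda,t\in[0,1]$, the density of $(1-\lambda)X_0+\lambda X_t$ lies between $ce^{-Cx^2}$ and $Ce^{-cx^2}$.
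\end{enumerate}
\end{lemma}

\begin{proof}
Write $\kk=\kk_{1-\alpha}$. We have $D_sX_t=\varsigma\kk(t-s)+\int_s^tb'(X_r)D_sX_rdr$ and $\int_s^tb'(X_r)J_{r,t}dr=J_{s,t}-1$. Hence
\[
D_sX_t=\varsigma\kk(t-s)J_{s,t}+\varsigma\int_s^tb'(X_r)J_{r,t}(\kk(r-s)-\kk(t-s))dr.
\]
Splitting the integral at $t/2$ shows that
\[
\kk(t)e^{-\kappa t/2}+\int_0^te^{-\kappa(t-r)/2}|\kk(r)-\kk(t)|dr\leqslant Cd(t).
\]
If $DX,\dots,D^jX$ are bounded, then the $j$-th derivatives of $J_{r,t}$ and $b'(X_r)J_{r,t}$ are $O(e^{-\kappa(t-r)/2})$. This gives the bound on $D^jD_sX_t$, and $D^{j+1}X$ is bounded because $d\in\mathbb L^2$. So (1) follows by induction.

The shift $h$ adds to $\sigma B$ a function which increases from $0$ to $c\tau^H$ on $[t-\tau,t]$. Since $D_hX_t$ is the integral of $J_{.,t}$ against this function, $D_hX_t\geqslant c\tau^H$. Moreover, $\|D^jD_hX_t\|\leqslant C\tau^H$ by (1). Integration by parts in $W(h)$, which is independent of $\F_{t-\tau}$, gives
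\begin{equation}\label{ibp}
\E(G\varphi'(X_t)|\F_{t-\tau})=\E\left(\varphi(X_t)\left[\frac{G\,W(h)}{D_hX_t}-D_h\frac G{D_hX_t}\right]\bigg|\F_{t-\tau}\right).
\end{equation}
Iterating this formula proves (\ref{osc}).

For (3), take $h=\mathbf 1_{[-1,1]}$, so that $c\leqslant D_hX_t\leqslant C$ for $t\in[0,1]$. Conditionally on the part of the noise orthogonal to $h$, the variable is an increasing bi-Lipschitz function of $W(h)$. Its value at $W(h)=0$ has Gaussian tails by (1). A change of variables concludes.
\end{proof}

Gaussian bounds on $f$ hold much more generally; see Li, Panloup and Sieber \cite{LPS}.

For a Lipschitz function $\varphi$, put $\psi_\varphi(t):=\E(D_0\varphi(X_t)|\F_0)$. Then $|\psi_\varphi(t)|\leqslant C|\varphi|_1d(t)$, and (\ref{osc}) gives
\begin{equation}\label{psi}
\int_0^2\|\psi_{e_\xi}(t)\|_2dt\leqslant C\jx^{-1/(2H)},\qquad\|\psi_{e_\xi}(t)\|_2\leqslant C_N\jx^{-N}d(t)\quad(t\geqslant1).
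\end{equation}
By the Clark--Ocone formula $F-\E(F)=\int\E(D_sF|\F_s)dW_s$,
\begin{equation}\label{cov}
\cov(\varphi(X_t),\varphi(X_0))=\int\E\big(\psi_\varphi(t+u)\overline{\psi_\varphi(u)}\big)du.
\end{equation}
When $H<1/2$, the function $d$ is integrable. We then set $\Psi_\varphi:=\int_0^\infty\psi_\varphi(t)dt$, and
\begin{equation}\label{lrv}
\E(|\Psi_\varphi|^2)=\int_\R\cov(\varphi(X_t),\varphi(X_0))dt=\lim_{T\to\infty}\frac1T\var\left(\int_0^T\varphi(X_t)dt\right).
\end{equation}
For $\varphi=e_\xi$, this quantity is denoted by $V(\xi)$.

\begin{lemma}\label{avg}
Let $w\geqslant0$ be supported in $[0,T]$, with $\|w\|^2\leqslant C/T$. Then $\|w*\check d\|\leqslant CT^{-\bH/2}$. If moreover $|\nabla\Phi(x,y)|\leqslant1+|x|+|y|$, then $F=\int w(t)\Phi(X_{t-u},X_{t-v})dt$ satisfies $\|F-\E(F)\|_p\leqslant C_pT^{-\bH/2}$, uniformly in $u,v$.
\end{lemma}

\begin{proof}
For $H<1/2$, the first bound is Young's inequality. For $H>1/2$, use $d(t)\leqslant t^{H-3/2}$ to get
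\[
\|w*\check d\|^2\leqslant C\iint w(s)w(t)|t-s|^{2H-2}dsdt\leqslant CT^{2H-1}\|w\|^2.
\]
Next, $\|D_sF\|_p\leqslant C_p[(w*\check d)(s+u)+(w*\check d)(s+v)]$. The second bound follows from the Clark--Ocone formula and Burkholder's inequality.
\end{proof}

The derivative of $X_t$ in the direction $g$ of the drift is $\dot X^g_t:=\int_{-\infty}^tJ_{s,t}g(X_s)ds$. The \emph{linear response} $Rg$ is defined by
\[
(Rg)^\wedge(-\xi)=\ell_\xi(g):=\E(i\xi e^{i\xi X_0}\dot X_0^g).
\]
Note that $\E(\dot X_0^1)\geqslant1/\|b'\|_\infty$. In particular $R1\neq0$, and $c\mapsto\mu_{b+c}$ is an increasing bijection of $\R$ with a Lipschitz inverse.

\begin{lemma}\label{resp}
We have $\|Rg\|\leqslant C|g|_5$. If $\beta,\delta\in C^5(\R)$ and $|\beta-b|_5+|\delta|_5\leqslant\kappa/2$, then $\|X_0^\beta-X_0\|_p\leqslant C_p|\beta-b|_5$ and
\[
\|f_{\beta+\delta}-f_\beta-R\delta\|+|\mu_{\beta+\delta}-\mu_\beta-\E(\dot X_0^\delta)|\leqslant C|\delta|_5(|\delta|_5+|\beta-b|_5).
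\]
\end{lemma}

\begin{proof}
At any drift $\beta$ with $|\beta-b|_5\leqslant\kappa/2$, the second derivative of the solution in the directions $g_1,g_2$ is
\[
\ddot X_0=\int_{-\infty}^0J_{s,0}\big[\beta''(X_s)\dot X_s^{g_1}\dot X_s^{g_2}+g_1'(X_s)\dot X_s^{g_2}+g_2'(X_s)\dot X_s^{g_1}\big]ds,
\]
all terms being computed at $\beta$. By Lemma \ref{mall}, the $\mathbb D^{3,p}$-norms of $\dot X_0^{g}$ and $\ddot X_0$ are $O(|g|_5)$ and $O(|g_1|_5|g_2|_5)$. By (\ref{osc}) with $N=3$, the first two derivatives of $\beta\mapsto\E(e^{i\xi X_0^\beta})$ have norm $O(\jx^{-1})$. Taylor's formula and Plancherel's theorem conclude.
\end{proof}

For a Lipschitz function $g$, let $S_g$ be the spectral measure given by $\cov(g(X_t),g(X_0))=\int e^{i\lambda t}S_g(d\lambda)$. The \emph{Fisher information} is
\[
\I(g):=\varsigma^{-2}\int_\R|\lambda|^{2H-1}S_g(d\lambda),
\]
and $\I(.,.)$ is the associated bilinear form.

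For a path $v$ vanishing near $-\infty$, put $Kv:=\varsigma^{-1}(\kk_{1+\alpha}*v)'$. Explicitly,
\begin{equation}\label{K}
\varsigma(Kv)_t=\int_0^\infty\kk_\alpha(s)(v_{t-s}-v_t\mathbf 1_{\alpha<0})ds,
\end{equation}
provided that $v$ is H\"older continuous near $t$, of order larger than $-\alpha$. Since $\varsigma\kk_{1-\alpha}*Kv=\int_{-\infty}^.v$, adding $Kv$ to $\dot W$ adds $v$ to $\sigma\dot B$. Hence, pathwise,
\begin{equation}\label{dual}
\int_{-\infty}^0D_sX_0\,(Kv)_sds=\int_{-\infty}^0J_{s,0}v_sds.
\end{equation}

\begin{lemma}\label{info}
Let $g$ be Lipschitz and $\nu:=H|1-2H|$.
\begin{enumerate}
\item $\int(|\lambda|^\nu+|\lambda|^{-\nu})|\lambda|^{2H-1}S_g(d\lambda)\leqslant C|g|_1^2$.
\item $\var(g(X_0))\leqslant C(A\I(g)+A^{-2H}|g|_1^2)$ for every $A\geqslant1$. If $H>1/2$, then $\var(g(X_0))\leqslant C\I(g)$.
\item Assume $g$ centered if $H<1/2$. Formula (\ref{K}) with $v=g(X)$ defines in $\mathbb L^2$ an adapted, stationary and ergodic process $u^g$, with $\|u_0^g\|_2^2=\I(g)$. Moreover, $\|K(\mathbf 1_{\R_+}g(X))_t-u_t^g\|_2$ tends to $0$ as $t\to\infty$, and it is bounded on $\R_+$ if $H<1/2$.
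\end{enumerate}
\end{lemma}

\begin{proof}
From $\|g(X_t)-g(X_0)\|_2\leqslant C|g|_1|t|^H$ we get $S_g(|\lambda|>A)\leqslant C|g|_1^2A^{-2H}$. If $H<1/2$, then $S_g$ has a density bounded by $C|g|_1^2$, by (\ref{cov}). These two facts give (1), and they give (2) for $H<1/2$.

Let $H>1/2$, $g$ be centered and $s<0<1\leqslant t$. By (\ref{ibp}) with $\tau=1$ and $G=D_sX_t$, and by the conditional Cauchy--Schwarz inequality,
\[
\|\E(D_sg(X_t)|\F_s)\|_2\leqslant Cd(t-s)\|g(X_0)\|_2.
\]
The Clark--Ocone formula yields $\|\E(g(X_t)|\F_0)\|_2\leqslant Ct^{H-1}\|g(X_0)\|_2$. So $\|g(X_t)-g(X_0)\|_2^2\geqslant\var(g(X_0))$ for $t\geqslant t_*$, with $t_*$ independent of $g$. Since $\I(g)=c\int_0^\infty t^{-2H}\|g(X_t)-g(X_0)\|_2^2dt$, this proves (2).

For (3), the $\mathbb L^2$-norm of $\int_t^\infty\kk_\alpha(s)g(X_{-s})ds$ is $O(t^\alpha)$ if $\alpha<0$. If $\alpha>0$, it is $O(1\wedge t^{\alpha-1/2})$, because the spectral density is bounded and $\kk_\alpha$ is integrable at $0$. Finally, the transfer function of $K$ is $\varsigma^{-1}(i\lambda)^{-\alpha}$.
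\end{proof}

Constants play a special role, and we remove them as follows. Put $\G:=\{g:g''\in C_c^\infty(\R)\}$,
\[
\mathfrak n(g):=\begin{cases}\mm(g)&\textrm{if }H<1/2,\\ \E(\dot X_0^g)/\E(\dot X_0^1)&\textrm{if }H>1/2,\end{cases}\qquad\G_b:=\{g\in\G:\mathfrak n(g)=0\}.
\]
By Lemma \ref{info}.(2), $\I$ is a scalar product on $\G_b$. For any orthonormal basis $(g_j)$ of $(\G_b,\I)$, we define
\[
\mathfrak V(b):=\sum_j\|Rg_j\|^2=\frac1{2\pi}\int_\R V_*(\xi)d\xi\quad\textrm{with}\quad V_*(\xi):=\sum_j|\ell_\xi(g_j)|^2.
\]
Thus $V_*(\xi)$ is the squared norm of $\ell_\xi$ on the complexification of $(\G_b,\I)$.

\begin{proposition}\label{finite}
We have $V_*(\xi)\leqslant C\jx^{-1/H}$, so that $\mathfrak V(b)<\infty$. If $H<1/2$, then $V_*(\xi)\leqslant V(\xi)\leqslant C\jx^{-1/H}$.
\end{proposition}

\begin{proof}
Let $H<1/2$ and $g\in\G_b$. Apply (\ref{dual}) to $v=\mathbf 1_{[-N,\infty)}g(X)$ and let $N\to\infty$, using Lemma \ref{info}.(3) and $d\in\mathbb L^1$. As $u^g$ is adapted and stationary,
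\[
\ell_\xi(g)=\int_{-\infty}^0\E(D_se_\xi(X_0)u_s^g)ds=\E(\Psi_{e_\xi}u_0^g).
\]
The claim follows from the Cauchy--Schwarz inequality and (\ref{psi}).

Let $H>1/2$, and first take $g$ centered. In $\dot X_0^g$, split $g(X_s)$ into $v_s=\zeta(s)g(X_s)$ and $(1-\zeta(s))g(X_s)$. We have
\[
(Kv)_s=\zeta(s)u_s^g+\varsigma^{-1}\int_0^\infty\kk_\alpha(r)(\zeta(s-r)-\zeta(s))g(X_{s-r})dr.
\]
This vanishes for $s\leqslant-2$, and $\|(Kv)_s\|_2\leqslant C\I(g)^{1/2}$ by Lemma \ref{info}.(2). By (\ref{dual}) and (\ref{psi}), the first part contributes at most $C\jx^{-1/(2H)}\I(g)^{1/2}$ to $\ell_\xi(g)$. The second part is $\F_{-1}$-measurable, so it contributes $O(\jx^{-N}\I(g)^{1/2})$ by (\ref{osc}). It remains to subtract the constant $\mathfrak n(g)$, and we have $|\mathfrak n(g)|\leqslant C\I(g)^{1/2}$ and $\ell_\xi(1)=O(\jx^{-N})$.
\end{proof}

\section{Lower bound on the risk}\label{s3}
This section shows that no estimator beats the constants in (\ref{table}). For $A>0$ and $k\geqslant5$, let $\mathcal U_n$ be the set of drifts $\beta=b+g$ such that
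\[
g\in\G,\qquad{\rm supp}(g'')\subset[-A,A],\qquad|g|_k\leqslant T^{-\bH/4},
\]
and, in case (C), $\mu_\beta=\mu_b$. The local risk of an estimator $\widetilde f$ is
\[
\mathcal R_n^{A,k}(\widetilde f):=\sup_{\beta\in\mathcal U_n}r_n\E_\beta(\|\widetilde f-f_\beta\|^2).
\]

We use the H\'ajek--Le Cam theorem (\cite{VW}, Theorem 3.11.5) in the following form. Suppose that, for every $\theta\in\R^q$,
\begin{equation}\label{lan}
\log\frac{d\mathbb Q_{n,\theta}}{d\mathbb Q_{n,0}}=\theta\cdot\Xi_n-\frac{|\theta|^2}2+o_{\mathbb P}(1)\quad\textrm{with}\quad\Xi_n\Rightarrow\mathcal N(0,{\rm Id})
\end{equation}
under $\mathbb Q_{n,0}$, and that $r_n^{1/2}(f_{n,\theta}-f_{n,0})\to\sum_j\theta_jy_j$ in $\mathbb L^2(\R)$. Then, for any estimators $\widetilde f_n$, the supremum over finite sets $\Theta$ of $\liminf_n\max_{\theta\in\Theta}r_n\E_{n,\theta}(\|\widetilde f_n-f_{n,\theta}\|^2)$ is at least $\sum_j\|y_j\|^2$.

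\begin{theorem}\label{lower}
In each of the cases (A), (B) and (C), for every $k\geqslant5$ and all estimators $\widetilde f_n$, even based on the whole path $(X_t)_{t\in[0,T]}$,
\[
\sup_{A>0}\liminf_{n\to\infty}\mathcal R_n^{A,k}(\widetilde f_n)\geqslant\mathfrak C(b).
\]
\end{theorem}

\begin{proof}
The initial value depends on the drift and is correlated with the later noise. Step 1 handles this by gluing two solutions, and Steps 2 and 3 check (\ref{lan}).
\\
\\
{\bf Step 1.} Let $\beta=b+\delta$ with $|\delta|_2$ small. Let $u^0\in\mathbb L^2((-\infty,T])$ be deterministic, and suppose that adding $u^0$ to $\dot W$ adds to $\sigma\dot B$ a bounded function $\phi$ which is constant on $[-1,T]$. Put $\epsilon:=|\delta|_2+\|\phi\|_\infty$.

Let $Y^0$ be the solution of polynomial growth of $dY^0=(\beta(Y^0)-\phi)dt+\sigma dB$. Take a smooth $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $\R_+$, and set $Y:=Y^0+\chi(X-Y^0)$. Then
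\[
dY=(\beta(Y)-\phi-v)dt+\sigma dB,
\]
where
\[
v:=\chi(\delta(X)-\phi)+\big[\beta(Y)-(1-\chi)\beta(Y^0)-\chi\beta(X)-\chi'(X-Y^0)\big].
\]
The process $v$ is adapted, and the bracket vanishes outside $[-1,0]$. By dissipativity, $X-Y^0$ and its time derivative are $O(\epsilon)$ in every $\mathbb L^p$, uniformly on $[-1,1]$. Fix $H'$ with $(H-1/2)_+<H'<H$. The $C^{H'}([-1,1])$-norm of $v$ is then $O(\epsilon)$ in $\mathbb L^2$. By (\ref{K}), $u:=Kv$ satisfies
\begin{equation}\label{ubound}
\|u_t\|_2\leqslant C\epsilon\quad(|t|\leqslant1),\qquad\|u_t-K(\mathbf 1_{\R_+}(\delta(X)-\phi))_t\|_2\leqslant C\epsilon t^{\alpha-1}\quad(1\leqslant t\leqslant T).
\end{equation}

For fixed $T$, $\sup_{[-1,T]}|u|$ is bounded by an affine function of the $C^{H'}$-norms of $X$ and $Y^0$, so it has Gaussian tails. Novikov's condition thus holds on short intervals, and
\[
\frac{d\mathbb Q}{d\mathbb P}:=\exp\left(\int_{-\infty}^T(u+u^0)dW-\frac12\int_{-\infty}^T(u+u^0)^2dt\right)
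\]
defines a probability measure. By Girsanov's theorem, $Y$ is under $\mathbb Q$ the stationary solution with drift $\beta$. As $Y=X$ on $[0,T]$, the law of $X|_{[0,T]}$ under $\mathbb Q$ is that of $X^\beta|_{[0,T]}$ under $\mathbb P$. It is therefore enough to bound the risk under these measures $\mathbb Q$.
\\
\\
{\bf Step 2.} Consider cases (A) and (C). Let $g_1,\dots,g_q$ be orthonormal in $(\G_b,\I)$ and $g=\sum_j\theta_jg_j$. Take $u^0=0$ and $\delta=T^{-1/2}g+c_n$. Here $c_n=0$ in case (A). In case (C), $c_n$ is determined by $\mu_\beta=\mu_b$, and $c_n=O(1/T)$ by Lemma \ref{resp} since $\mathfrak n(g)=0$. For large $A$ and $n$, $\beta\in\mathcal U_n$.

By (\ref{ubound}) and Lemma \ref{info}.(3),
\[
\int_{-1}^T\|u_t-T^{-1/2}u_t^g\mathbf 1_{t\geqslant0}\|_2^2dt\longrightarrow0.
\]
The ergodic theorem and the martingale central limit theorem give (\ref{lan}) with $\Xi_{n,j}=T^{-1/2}\int_0^Tu^{g_j}dW$. By Lemma \ref{resp}, $T^{1/2}(f_\beta-f)\to\sum_j\theta_jRg_j$. We obtain the lower bound $\sum_{j\leqslant q}\|Rg_j\|^2$, and we let $q\to\infty$.
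\\
\\
{\bf Step 3.} Consider case (B). Let $w_H$ be the probability density on $[0,1]$ proportional to $(t(1-t))^{1/2-H}$. It belongs to $\mathbb L^2$, and by \cite{NVV},
\begin{equation}\label{nvv}
H(2H-1)\int_0^1|t-s|^{2H-2}w_H(s)ds=\lambda_H\textrm{ ; }\forall t\in[0,1].
\end{equation}
Let $w$ be this density rescaled to $[-1,T]$, and write $\sigma\int w\,dB=W(h)$. Then $\|h\|^2=\sigma^2\lambda_H(T+1)^{2H-2}$. Take $u^0=\theta h/\|h\|$, for which
\[
\phi(t)=\frac{\theta\sigma^2}{\|h\|}H(2H-1)\int|t-s|^{2H-2}w(s)ds.
\]
This function equals $\theta\|h\|$ on $[-1,T]$ and is smaller in modulus elsewhere. Choose $\delta=\theta\|h\|$. Then (\ref{ubound}) gives $\E(\int_{-1}^Tu^2)\to0$, so (\ref{lan}) holds with $\Xi_n=W(h)/\|h\|$. Finally, $T^{1-H}(f_\beta-f)\to\theta\sigma\lambda_H^{1/2}R1$.
\end{proof}

\section{Efficient estimators}\label{s4}
We now attain the bounds of Theorem \ref{lower} from the discrete sample. Put $\overline X_t:=X_{t_i}$ for $t\in(t_{i-1},t_i]$.

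\begin{assumption}\label{a2}
For some $\eta\in(0,1)$, the sequence $T^{1+\eta}\Delta_n^{2H}$ is bounded.
\end{assumption}

In case (B), it is enough to reweight the observations. This rests on the following reduction principle.

\begin{lemma}\label{red}
Let $H>1/2$, $\varphi\in C_b^2(\R)$ and $|\beta_n-b|_5\to0$, and let $w=w_n$ be as in Lemma \ref{avg}. With $\ell:=\E(\varphi'(X_0)\dot X_0^1)$,
\[
\left\|\int w(t)\big[\varphi(X_t^{\beta_n})-\E(\varphi(X_0^{\beta_n}))\big]dt-\sigma\ell\int w\,dB\right\|_2=o(T^{H-1}).
\]
\end{lemma}

\begin{proof}
Since $H>1/2$, we have $D_0X_t=\varsigma\int_0^tJ_{r,t}\kk_{-\alpha}(r)dr$. So $D_0X_t/(\varsigma\kk_{-\alpha}(t))-\dot X_t^1\to0$ as $t\to\infty$, uniformly on $\Omega$ and over drifts near $b$. By stationarity and backward martingale convergence, $\E(\varphi'(X_t)\dot X_t^1|\F_0)\to\ell$ in $\mathbb L^2$. Moreover, $\varphi'(X_0)\dot X_0^1\in\mathbb L^2$ depends continuously on the drift. Hence, for the drift $\beta_n$,
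\[
\|\psi_\varphi(t)-\ell\varsigma\kk_{-\alpha}(t)\|_2\leqslant\epsilon_n(t)\kk_{-\alpha}(t),
\]
where $\epsilon_n(t)$ is bounded and tends to $0$ as $n,t\to\infty$. Now $\sigma\int w\,dB=\varsigma W(w*\check\kk_{-\alpha})$. By the Clark--Ocone formula and the proof of Lemma \ref{avg}, the norm in the statement is at most $C_{t_*}T^{-1/2}+CT^{H-1}\sup_{t\geqslant t_*}\epsilon_n(t)$, for every $t_*$.
\end{proof}

Let $w_i:=\int_{(i-1)/n}^{i/n}w_H$ and $\xi_n:=T^{\eta/3}$. The weighted projection estimator is
\[
\widehat f^{\,\rm w}(x):=\sum_{i=1}^nw_i\frac{\sin(\xi_n(x-X_{t_i}))}{\pi(x-X_{t_i})}.
\]

\begin{theorem}\label{upperB}
In case (B), under Assumption \ref{a2}, there is $k=k(H,\eta)$ such that
\[
\limsup_{n\to\infty}\mathcal R_n^{A,k}(\widehat f^{\,\rm w})\leqslant\lambda_H\sigma^2\|R1\|^2\textrm{ ; }\forall A>0.
\]
\end{theorem}

\begin{proof}
Take $\beta_n\in\mathcal U_n$, and let $w=w_i/\Delta_n$ on $(t_{i-1},t_i]$. The Fourier transform of the estimator at $-\xi$ is $\mathbf 1_{|\xi|\leqslant\xi_n}\int w\,e_\xi(\overline X)dt$. By (\ref{osc}), the squared bias is $O(1/T)$ if $k$ is large. Replacing $\overline X$ by $X$ causes a mean squared error $O(\xi_n^3\Delta_n^{2H})=O(1/T)$.

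By the Clark--Ocone formula, (\ref{psi}) and Lemma \ref{avg},
\[
T^{2-2H}\var\left(\int w\,e_\xi(X)dt\right)\leqslant C\jx^{-1/H}.
\]
By Lemma \ref{red} and (\ref{nvv}), the left-hand side converges to $\lambda_H\sigma^2|\ell_\xi(1)|^2$. Plancherel's theorem and dominated convergence conclude.
\end{proof}

In cases (A) and (C), we estimate the drift by a band-limited version of the likelihood equations, and return the stationary density of the fitted equation.

\begin{assumption}\label{a3}
There is a known function $b_0$ such that $b-b_0\in\G$.
\end{assumption}

The support of $(b-b_0)''$ is not assumed known. For $b_0=0$, the assumption says that $b$ is affine near $+\infty$ and near $-\infty$, with unknown coefficients.

Fix a small $\gamma>0$ and put
\[
L:=T^\gamma,\quad m:=\lceil T^{\gamma^2}\rceil,\quad r:=\lceil\gamma^{-3}\rceil,\quad A_m:=\lceil(\log m)^{1/4}\rceil,\quad T_0:=2\sqrt T+1.
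\]
Let $\mathcal S_m$ be the space of functions $g$ such that $g(0)=0$ and $g''$ is a spline of degree $r$, with simple knots in $\mathbb Z/m$, vanishing outside $[-A_m,A_m]$. Define two compactly supported causal filters by
\[
\mathsf p:=-\varsigma^{-1}a_L(.-1/L),\qquad\mathsf q:=\varsigma^{-1}a_{\sqrt T}*\rho_{1/L}'',\qquad\textrm{where }a_L:=\kk_{1+\alpha}\zeta(./L).
\]
Consider the statistics
\begin{align*}
\Lambda(g,\widetilde g)&:=\frac1{T-T_0}\int_{T_0}^T(\mathsf p*g(\overline X))_t(\mathsf q*\widetilde g(\overline X))_tdt,\\
\Lambda_0(g)&:=\frac1{T-T_0}\int_{T_0}^T(\mathsf p*g(\overline X))_t(\mathsf q'*\overline X)_tdt,
\end{align*}
and let $\widehat g\in\mathcal S_m$ solve the linear system
\begin{equation}\label{system}
\Lambda(g,b_0+\widehat g)=\Lambda_0(g)\textrm{ ; }\forall g\in\mathcal S_m.
\end{equation}
Put $\widehat b:=b_0+\widehat g+\widehat c$. The constant $\widehat c$ is determined by $\sum_i\widehat b(X_{t_i})=0$ in case (A), and by requiring $\mu_{\widehat b}$ to be the known mean in case (C). Our estimator is
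\[
\widehat f^{\,*}:=f_{\widehat b}
\]
if (\ref{system}) has a unique solution, $\sup\widehat b'<0$ and $\|f_{\widehat b}\|\leqslant T$. Otherwise, $\widehat f^{\,*}:=0$.

\begin{theorem}\label{upperAC}
In cases (A) and (C), under Assumptions \ref{a2} and \ref{a3}, if $\gamma\leqslant\gamma_0(H,\eta)$ and $k=r+2$, then
\[
\limsup_{n\to\infty}\mathcal R_n^{A,k}(\widehat f^{\,*})\leqslant\mathfrak V(b)\textrm{ ; }\forall A>0.
\]
\end{theorem}

\begin{proof}
The data come from $\beta\in\mathcal U_n$, and all bounds are uniform in $\beta$. The objects $\I$, $R$ and $\mathfrak n$ are those of $b$. The letter $\ea$ denotes exponents depending only on $H$, and $Y\preceq y$ means that $\|Y\|_p\leqslant C_pm^\ea y$ for every $p$. Put $\varepsilon:=L^{-\nu}$. We take $\gamma$ so small that, for the finitely many $\ea$ which occur and for large $n$,
\begin{equation}\label{gamma}
L^\ea(T^{-\bH/4}+T^{1/2}\Delta_n^H+T^{-1/20})\leqslant\varepsilon,\qquad m^\ea\leqslant\varepsilon^{-1/4},\qquad m^{3-r}\leqslant T^{-2}.
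\end{equation}
{\bf Step 1: the spline space.} By Lemma \ref{mall}.(3), $f\geqslant1/m$ on $[-A_m-1,A_m+1]$ for large $m$. Markov's inequality for polynomials, applied on each cell, gives $|g|_5^2\leqslant Cm^{12}\var(g(X_0))$ on $\mathcal S_m$. Lemma \ref{info}.(2) with the cutoff $m^{13/(2H)}$ then yields $|g|_5\leqslant m^\ea\I(g)^{1/2}$. So $\mathcal S_m$ has an $\I$-orthonormal basis $(g_j)$ with at most $m^2$ elements and $|g_j|_5\leqslant m^\ea$.

A local spline quasi-interpolant approximates a $C^r$ function and its first three derivatives within $O(m^{3-r})$ (see \cite{dB}, Chapter XII). Applying it to $(\beta-b_0)''$ and integrating twice, we get
\[
\beta=b_0+c_*+g_*+\mathfrak e\quad\textrm{with}\quad c_*\in\R,\quad g_*\in\mathcal S_m,\quad|\mathfrak e|_5\leqslant CT^{-2}.
\]
Since $\int\mathsf q=0$, we have $\Lambda(.,1)=0$. Writing $\widehat g-g_*=\sum_j\theta_jg_j$, the system (\ref{system}) becomes
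\begin{equation}\label{lin}
\sum_j\Lambda(g_i,g_j)\theta_j=y_i:=\Lambda_0(g_i)-\Lambda(g_i,\beta)+\Lambda(g_i,\mathfrak e).
\end{equation}
{\bf Step 2: the matrix.} The second and third derivatives of $a_{\sqrt T}-a_1$ are bounded in $\mathbb L^1$, uniformly in $T$. So the $\mathbb L^1$-norms of $\mathsf p$, $\mathsf q$ and $\mathsf q'$ are at most $CL^3$. By scaling,
\[
a_L^\wedge(\lambda)=(i\lambda)^{-1-\alpha}\omega(L\lambda)\quad\textrm{with}\quad\omega(\lambda):=(i\lambda)^{1+\alpha}a_1^\wedge(\lambda).
\]
All derivatives of order at least $2$ of $\kk_{1+\alpha}(1-\zeta)$ are integrable, so $|\omega(\lambda)-1|\leqslant C\langle\lambda\rangle^{-2}$.

In $\Lambda(g_i,g_j)$, we successively replace $\overline X$ by $X^\beta$, the time average by its expectation (Lemma \ref{avg}), and $X^\beta$ by $X^b$ (Lemma \ref{resp}). The total error is $\preceq L^\ea(\Delta_n^H+T^{-\bH/4})$. What remains is the integral, against the cross-spectral measure of $g_i(X^b)$ and $g_j(X^b)$, of
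\[
\mathsf p^\wedge(\lambda)\overline{\mathsf q^\wedge(\lambda)}=\varsigma^{-2}|\lambda|^{2H-1}\left[\omega(L\lambda)\overline{\omega(\sqrt T\lambda)}e^{-i\lambda/L}\overline{\rho^\wedge(\lambda/L)}\right].
\]
The bracket differs from $1$ by at most
\[
C\min(1,|\lambda|/L+1/(L|\lambda|))\leqslant C\varepsilon(|\lambda|^\nu+|\lambda|^{-\nu}).
\]
By Lemma \ref{info}.(1) and (\ref{gamma}),
\begin{equation}\label{matrix}
\Lambda(g_i,g_j)-\mathbf 1_{i=j}\preceq\varepsilon.
\end{equation}
{\bf Step 3: the right-hand side.} By the equation,
\[
(\mathsf q'*X^\beta-\mathsf q*\beta(X^\beta))_t=\sigma(\mathsf q'*B)_t=\int(\varsigma\mathsf q'*\kk_{1-\alpha})(t-s)dW_s.
\]
The last kernel has Fourier transform $i\lambda\rho^\wedge(\lambda/L)\omega(\sqrt T\lambda)$. So it is within $CT^{-3/4}$ of $\rho_{1/L}'$ in $\mathbb L^2(\R)$, and we may replace it by $\rho'_{1/L}$, with an error $\preceq L^\ea T^{-3/4}$ in $y_i$.

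Now $(\mathsf p*g_i(X^\beta))_t$ is $\F_{t-1/L}$-measurable, and $\rho_{1/L}'$ is supported in $[0,1/L]$. Hence
\[
U_s^i:=\int\rho_{1/L}'(t-s)(\mathsf p*g_i(X^\beta))_tdt
\]
is adapted, and the stochastic Fubini theorem applies. The two ends of $[T_0,T]$ contribute $\preceq L^\ea/T$. Including the discretization error and the term $\Lambda(g_i,\mathfrak e)$, we get
\begin{equation}\label{noise}
y_i-M_i\preceq\varepsilon T^{-1/2}\quad\textrm{with}\quad M_i:=\frac1{T-T_0}\int_{T_0}^TU_s^idW_s\preceq L^\ea T^{-1/2}.
\end{equation}
The process $U^i$ is obtained from $g_i(X^\beta)$ by a filter with integral zero and transfer function
\[
\varsigma^{-1}(i\lambda)^{-\alpha}\omega(L\lambda)e^{-i\lambda/L}\overline{\rho^\wedge(\lambda/L)}.
\]
By It\^o's isometry and the computation of Step 2,
\begin{equation}\label{covM}
|T\E(M_iM_j)-\mathbf 1_{i=j}|\leqslant Cm^\ea\varepsilon.
\end{equation}
{\bf Step 4: the estimated drift.} Let $\Omega_n$ be the event on which $|y|\leqslant T^{-2/5}$ and the matrix in (\ref{lin}) is within $\varepsilon^{1/2}$ of the identity in operator norm. By (\ref{gamma}), (\ref{matrix}), (\ref{noise}) and Markov's inequality, $\mathbb P(\Omega_n^c)=O(T^{-N})$ for every $N$. On $\Omega_n$, the system has a unique solution, with $|\theta|\leqslant2T^{-2/5}$ and $|\theta-M|\leqslant2\varepsilon^{1/2}|M|+2|y-M|$. By (\ref{noise}) and (\ref{covM}),
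\begin{equation}\label{theta}
\|(\theta-M)\mathbf 1_{\Omega_n}\|_2\leqslant m^\ea\varepsilon^{1/2}T^{-1/2}.
\end{equation}
Put $\overline g_j:=g_j-\mathfrak n(g_j)$, and write
\[
\delta:=\widehat b-\beta=\delta_0+\widetilde c\quad\textrm{with}\quad\delta_0:=\sum_j\theta_j\overline g_j-\mathfrak e+\mathfrak n(\mathfrak e),\quad\widetilde c\in\R.
\]
On $\Omega_n$ we have $|\delta_0|_5\leqslant T^{-1/3}$, so $\widehat b$ is dissipative. Also, $\||\delta_0|_5\mathbf 1_{\Omega_n}\|_2\leqslant m^\ea T^{-1/2}$.

In case (A),
\[
-\widetilde c=\frac1T\int_0^T\beta(\overline X_t)dt+\frac1T\int_0^T\delta_0(\overline X_t)dt.
\]
By the equation, the first term is $O(T^{H-1}+\Delta_n^H)$ in every $\mathbb L^p$. Since $\overline g_j$ is centered for $b$, its time average is $\preceq T^{-1/4}$ by Lemmas \ref{avg} and \ref{resp}. So the second term is $\preceq T^{-2/5-1/4}$ on $\Omega_n$, and $\|\widetilde c\mathbf 1_{\Omega_n}\|_p=o(T^{-1/2})$ for every $p$. We may thus add the condition $|\widetilde c|\leqslant T^{-1/3}$ to $\Omega_n$.

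In case (C), $\mu_{\beta+\delta_0+\widetilde c}=\mu_\beta$. The derivative of the mean with respect to the constant is bounded below, so $|\widetilde c|\leqslant C|\delta_0|_5$ on $\Omega_n$. As $\E(\dot X_0^\delta)=\widetilde c\,\E(\dot X_0^1)$, Lemma \ref{resp} improves this to $|\widetilde c|\leqslant CT^{-\bH/4}|\delta_0|_5$. Again $\|\widetilde c\mathbf 1_{\Omega_n}\|_2=o(T^{-1/2})$.
\\
\\
{\bf Step 5: the risk.} On $\Omega_n$, Lemma \ref{resp} gives $\widehat f^{\,*}=f_{\widehat b}$ and $\|\widehat f^{\,*}-f_\beta-R\delta\|\leqslant CT^{-\bH/4}|\delta|_5$. The complement of $\Omega_n$ is negligible because $\|\widehat f^{\,*}\|\leqslant T$. By (\ref{theta}) and the other bounds of Step 4,
\[
T\,\E\bigg(\bigg\|\widehat f^{\,*}-f_\beta-\sum_jM_jR\overline g_j\bigg\|^2\bigg)\longrightarrow0.
\]
By (\ref{covM}), $T\E(\|\sum_jM_jR\overline g_j\|^2)=\sum_j\|R\overline g_j\|^2+o(1)$. The $\overline g_j$'s are $\I$-orthonormal. By mollification, they are limits of elements of $\G_b$ for $|.|_5$, a norm for which $\I$ and $R$ are continuous. Therefore $\sum_j\|R\overline g_j\|^2\leqslant\mathfrak V(b)$.
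\end{proof}

\noindent
{\bf Remarks:}
\begin{enumerate}
\item Theorems \ref{lower}, \ref{upperB} and \ref{upperAC} together establish (\ref{table}). The positivity of $\mathfrak V(b)$ is proved in Theorem \ref{ratio}.
\item The function $\widehat g$ does not use the mean. So, for $H>1/2$ and an unknown mean, the data determine a curve $c\mapsto f_{b_0+\widehat g+c}$ which passes within $O_{\mathbb P}(T^{-1/2})$ of $f$. Only the position of $f$ along this curve suffers from the long memory.
\item If $b$ is known to be odd, then $\E(X_0)=0$. Under Assumptions \ref{a2} and \ref{a3}, a risk of order $1/T$ is then attained for every $H\neq1/2$.
\item The tuning of $\widehat f^{\,*}$ is chosen for the proof and not for computation. We do not claim that Assumptions \ref{a2} and \ref{a3} are necessary.
\end{enumerate}

\section{Inefficiency of the projection estimators}\label{s5}
It remains to compare $V_*(\xi)$ with $V(\xi)$. Since $V_*(\xi)$ is a supremum over all perturbations of the drift, we need a lower bound on $\I$ which is uniform in the perturbation. It is given by Lemma \ref{coerc}, after some estimates on conditional expectations.

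Put $\Pi G(x):=\E(G|X_0=x)$ and $[\phi]_{k,p}:=\sum_{j\leqslant k}\|\phi^{(j)}(X_0)\|_p$. Let $\|.\|_{k,p}$ be the norm of $\mathbb D^{k,p}$, and
\[
\varrho_\xi(t):=\exp(-\sigma^2\xi^2|t|^{2H}/2).
\]

\begin{lemma}\label{cond}
For all $k,N,p$, there are $p'$ and $C$ such that, for $t\neq0$ and $\tau=|t|\wedge1$:
\begin{enumerate}
\item $[\Pi(Ge^{i\xi(X_t-X_0)})]_{k,p}\leqslant C(1+|\xi|\tau^H)^{-N}\|G\|_{k+N,p'}$.
\item $[\Pi(\phi(X_t))]_{k,p}\leqslant C\tau^{-kH}\|\phi\|_\infty$.
\item $[\Pi(\phi(X_t))-\phi]_{k,p}\leqslant Ct^H[\phi]_{k+1,p'}$ if $0<t\leqslant1$.
\item If $|t|\leqslant1$, and $G=1$ or (for $t>0$) $G=J_{0,t}$, then
\[
[\Pi(Ge^{i\xi(X_t-X_0)})-\varrho_\xi(t)]_{0,2}\leqslant C|t|^c(1+|\xi||t|^H)^{-N}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z:=\tau^{-H}(X_t-X_0)$. All the Sobolev norms of $(X_0,Z)$ are bounded uniformly in $t$. For $t>0$, the directions $h_1=\mathbf 1_{[-1,0]}$ and $h_2=\tau^{-1/2}\mathbf 1_{[t-\tau,t]}$ are orthonormal, with $D_{h_1}X_0\geqslant c$, $D_{h_2}X_0=0$ and $D_{h_2}Z\geqslant c$. So the Malliavin determinant of $(X_0,Z)$ is bounded below. For $t<0$, it equals that of $(X_t,-Z)$, and the same bound holds by stationarity. The integration by parts formula (\cite{N06}, Proposition 2.1.4) provides operators $\mathcal H_1,\mathcal H_2$ such that
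\[
\E(\partial_i\Phi(X_0,Z)G)=\E(\Phi(X_0,Z)\mathcal H_iG),\qquad\|\mathcal H_iG\|_{k,p}\leqslant C\|G\|_{k+1,p'}.
\]

Let $U$ be a bounded function of $Z$ and $\mathcal H=\mathcal H_1$, or let $U=\phi(X_t)$ and $\mathcal H=\mathcal H_1-\tau^{-H}\mathcal H_2$. In both cases, $\E(\chi'(X_0)UG)=\E(\chi(X_0)U\mathcal HG)$ for every test function $\chi$. This means that $(f\Pi(UG))'=-f\Pi(U\mathcal HG)$. Using also the case $U=G=1$,
\[
(\Pi(UG))'=\Pi(UG)\Pi(\mathcal H1)-\Pi(U\mathcal HG).
\]
Iterating this identity gives (2), and (1) for $N=0$. The general case of (1) follows from $iy\Pi(Ge^{iyZ})=\Pi(e^{iyZ}\mathcal H_2G)$.

For (3), write $\phi(X_t)-\phi(X_0)=t^HZ\int_0^1\phi'((1-\lambda)X_0+\lambda X_t)d\lambda$. By Lemma \ref{mall}.(3) and H\"older's inequality, the $\mathbb L^p$-norm of a function of $(1-\lambda)X_0+\lambda X_t$ is controlled by the $\mathbb L^{p'}$-norm of the same function of $X_0$. Then apply (1) with $\xi=N=0$.

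For (4), put $Y:=B_t/|t|^H$ and $y:=\sigma\xi|t|^H$. The restriction of $DY$ to $(-\infty,-|t|^{1/2})$ has norm $O(|t|^{(1-H)/2})$. The restriction of $DX_0$ to the complement has norm $O(|t|^{H/2})$. So $|\langle DX_0,DY\rangle|\leqslant C|t|^c$. By Gaussian integration by parts, $F(y):=\E(\phi(X_0)e^{iyY})$ satisfies $|F'(y)+yF(y)|\leqslant C|t|^c[\phi]_{1,2}$. Moreover, $\|Z-\sigma Y\|_2\leqslant C|t|^{1-H}$ and $|G-1|\leqslant C|t|$. Denoting by $a$ the function to be bounded in (4), we obtain
\[
|\mm(\phi a)|\leqslant C(1+|y|)|t|^c[\phi]_{1,2}.
\]
Take $\phi=\overline a$, and bound $[a]_{1,2}$ by (1) with a larger $N$.
\end{proof}

\begin{lemma}\label{coerc}
Let $H<1/2$ and $a>0$. Let $\phi$, depending on $\xi\geqslant2$, satisfy $\|\phi\|_\infty\leqslant C\xi^{1/H}$ and $[\phi]_{k,p}\leqslant C_{k,p}\xi^k$ for all $k,p$. Then, for every centered Lipschitz function $g$,
\[
|\mm(g\phi)|\leqslant C\I(g)^{1/2}\big(\xi^{(1+a)\alpha/H}[\phi]_{0,2}+1\big).
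\]
\end{lemma}

\begin{proof}
The operator $Q_\epsilon\phi:=\int\rho_\epsilon(t)\Pi(\phi(X_t))dt$ is a contraction for $[.]_{0,2}$ and for $\|.\|_\infty$. By stationarity, $\mm(gQ_\epsilon\phi)=\E(\phi(X_0)(\rho_\epsilon*g(X))_0)$. Since $|\rho^\wedge(\lambda)|\leqslant C|\lambda|^{-\alpha}$,
\begin{equation}\label{Q}
|\mm(gQ_\epsilon\phi)|\leqslant C\epsilon^{-\alpha}\I(g)^{1/2}[\phi]_{0,2}.
\end{equation}

We decompose $\phi$ along the ranges of these operators by an iteration of Nash--Moser type. Fix an integer $N\geqslant\max(5,2+2/a)/H$, and put
\[
\epsilon_0:=\xi^{-(1+a)/H},\quad\epsilon_{j+1}:=\epsilon_j^2,\quad\phi_0:=\phi,\quad\phi_{j+1}:=({\rm Id}-Q_{\epsilon_j})^N\phi_j.
\]
Then $\phi_j-\phi_{j+1}=Q_{\epsilon_j}\phi_j^\sharp$, where both norms of $\phi_j^\sharp$ are at most $2^N$ times those of $\phi_j$. Since $\|\phi_j\|_\infty\leqslant C2^{Nj}\epsilon_0^{-1}$, Lemma \ref{cond}.(2) gives by induction
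\[
[\phi_j]_{N,p}\leqslant C_p^j\epsilon_{j-1}^{-NH-1}\quad(j\geqslant1).
\]
Lemma \ref{cond}.(3), applied $N$ times, gives $[\phi_{j+1}]_{0,2}\leqslant C\epsilon_j^{NH}[\phi_j]_{N,p}$ for a fixed $p$. Hence $[\phi_1]_{0,2}\leqslant C\xi^{-Na}\leqslant C\epsilon_1$, and for $j\geqslant1$,
\[
[\phi_{j+1}]_{0,2}\leqslant C^{j+1}\epsilon_{j-1}^{NH-1}\leqslant C^{j+1}\epsilon_{j+1}.
\]
So $\phi=\sum_jQ_{\epsilon_j}\phi_j^\sharp$. Apply (\ref{Q}) to each term, and note that $\sum_{j\geqslant1}C^j\epsilon_j^{1-\alpha}$ is bounded uniformly in $\xi$.
\end{proof}

\begin{theorem}\label{ratio}
For every $H\neq1/2$, $\mathfrak V(b)>0$. If $H<1/2$, then
\[
\lim_{\xi\to\infty}\frac{V_*(\xi)}{V(\xi)}=\pi\alpha\cot(\pi\alpha)<1.
\]
\end{theorem}

\begin{proof}
We expand $\ell_\xi$ and $\I(.,e_\xi)$, and show that these two linear forms are asymptotically proportional.
\\
\\
{\bf Step 1.} Put $\Gamma_0:=\int_0^\infty\varrho_\xi(t)dt=c\xi^{-1/H}$. By stationarity,
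\begin{equation}\label{ell}
\ell_\xi(g)=i\xi\Gamma_0\mm(ge_\xi z_0)\quad\textrm{with}\quad z_0:=\frac1{\Gamma_0}\int_0^\infty\Pi(J_{0,t}e^{i\xi(X_t-X_0)})dt.
\end{equation}
By Lemma \ref{mall}.(1) and Lemma \ref{cond}.(1),(4), the function $z=z_0$ satisfies
\begin{equation}\label{z}
\|z\|_\infty\leqslant C\xi^{1/H},\qquad[z]_{k,p}\leqslant C_{k,p},\qquad[z-1]_{0,2}\leqslant C\xi^{-c}.
\end{equation}
For $g=\zeta^2e_{-\xi}$, we get $\ell_\xi(g)\sim i\xi\Gamma_0\mm(\zeta^2)$, whereas $\mathfrak n(g)\ell_\xi(1)=O(\xi^{-N})$. So $V_*(\xi)>0$ for large $\xi$, and $\mathfrak V(b)>0$.

From now on, $H<1/2$. In (\ref{lrv}) with $\varphi=e_\xi$, the region $|t|>1$ contributes $O(\xi^{-N})$ by (\ref{psi}) and (\ref{cov}). Also, $\mm(e_\xi)=O(\xi^{-N})$. So Lemma \ref{cond}.(4) gives $V(\xi)\sim2\Gamma_0$.
\\
\\
{\bf Step 2.} Let $g$ be centered. By Parseval's formula,
\[
\I(g,e_\xi)=\mathfrak c\int_\R|t|^{-2H}\E(g(X_0)e_\xi(X_t))dt\quad\textrm{with}\quad\mathfrak c^{-1}:=2\varsigma^2\Gamma(1-2H)\sin(\pi H).
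\]
The Fourier transform of $(1-\zeta(t))|t|^{-2H}$ is $O(|\lambda|^{2H-1}\langle\lambda\rangle^{-2})$. The density of $S_{e_\xi}$ is $O(\xi^{-1/H})$, by (\ref{psi}) and (\ref{cov}). By the Cauchy--Schwarz inequality in the spectral domain, this part of the kernel contributes $O(\xi^{-1/(2H)}\I(g)^{1/2})$.

Put $\Gamma_1:=\mathfrak c\int_\R|t|^{-2H}\varrho_\xi(t)dt$. We have obtained
\begin{equation}\label{Ie}
\I(g,e_\xi)=\Gamma_1\mm(ge_\xi z_1)+O(\xi^{-1/(2H)}\I(g)^{1/2}),
\end{equation}
where
\[
z_1:=\frac{\mathfrak c}{\Gamma_1}\int_\R\zeta(t)|t|^{-2H}\Pi(e^{i\xi(X_t-X_0)})dt
\]
also satisfies (\ref{z}). An integration by parts gives $\int_0^\infty t^{-2H}\varrho_\xi(t)dt=H\sigma^2\xi^2\Gamma_0/(1-2H)$. Together with Euler's reflection formula, this yields
\begin{equation}\label{G1}
\Gamma_1=\frac{\xi^2\Gamma_0}{2\pi\alpha\cot(\pi\alpha)}.
\end{equation}

Taking $g=e_{-\xi}-\mm(e_{-\xi})$ in (\ref{Ie}) shows that $\I(e_{-\xi},e_\xi)\sim\Gamma_1$. This $g$ belongs to the completion of the complexification of $(\G_b,\I)$. Indeed, as $A\to\infty$, $\zeta(./A)e_{-\xi}\to e_{-\xi}$ for $[.]_{0,2}$ with bounded Lipschitz norms, hence for $\I$ by Lemma \ref{info}.(1). So the linear form $\I(.,e_\xi)$ has squared norm $(1+o(1))\Gamma_1$.
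\\
\\
{\bf Step 3.} By (\ref{ell}) and (\ref{Ie}),
\[
\ell_\xi(g)-\frac{i\xi\Gamma_0}{\Gamma_1}\I(g,e_\xi)=i\xi\Gamma_0\mm(ge_\xi(z_0-z_1))+O(\xi^{-1-1/(2H)}\I(g)^{1/2}).
\]
Apply Lemma \ref{coerc} to $\phi=e_\xi(z_0-z_1)$. If $a$ is small, (\ref{z}) gives $|\mm(g\phi)|=o(\xi^{\alpha/H})\I(g)^{1/2}$, uniformly in $g$. So the right-hand side is $o(\xi^{-1/(2H)})\I(g)^{1/2}$. By Step 2 and (\ref{G1}),
\[
V_*(\xi)\sim\frac{\xi^2\Gamma_0^2}{\Gamma_1}=2\Gamma_0\,\pi\alpha\cot(\pi\alpha).\qedhere
\]
\end{proof}

Finally, let $(\varphi_j)$ be an orthonormal basis of $\mathbb L^2(\R)$ such that $\int\jx^2|\varphi_j^\wedge(\xi)|d\xi<\infty$ for every $j$, for instance Hermite's basis or a smooth wavelet basis. The projection estimator of \cite{M21} is
\[
\widehat f_m:=\sum_{j\leqslant m}\left(\frac1n\sum_{i=1}^n\varphi_j(X_{t_i})\right)\varphi_j.
\]

\begin{corollary}\label{proj}
Under Assumption \ref{a2}, for every possibly data-driven $\widehat m$ tending to infinity in probability,
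\[
\liminf_{n\to\infty}T^{\bH}\E(\|\widehat f_{\widehat m}-f\|^2)\geqslant
\begin{cases}
\displaystyle\frac1{2\pi}\int_\R V(\xi)d\xi\ >\ \mathfrak V(b)&\textrm{if }H<1/2,\\[2mm]
\sigma^2\|R1\|^2\ >\ \lambda_H\sigma^2\|R1\|^2&\textrm{if }H>1/2.
\end{cases}
\]
The same holds for kernel estimators with an integrable kernel of mass one and a deterministic bandwidth tending to $0$.
\end{corollary}

\begin{proof}
Put $\nu_n(\varphi):=n^{-1}\sum_i\varphi(X_{t_i})-\mm(\varphi)$. It differs from its continuous-time version by $O(\Delta_n^H)=o(T^{-1/2})$ in every $\mathbb L^p$. For fixed $m$, the loss is at least $\mathbf 1_{\widehat m\geqslant m}\sum_{j\leqslant m}\nu_n(\varphi_j)^2$. By Lemma \ref{avg} with $p=4$, the indicator can be removed in the limit.

If $H<1/2$, then $T\E(\nu_n(\varphi_j)^2)\to\E(\Psi_{\varphi_j}^2)$ by (\ref{lrv}), and $\Psi_{\varphi_j}=(2\pi)^{-1}\int\varphi_j^\wedge(\xi)\Psi_{e_\xi}d\xi$. By Parseval's identity, these limits sum to $(2\pi)^{-1}\int V$. This exceeds $\mathfrak V(b)$ by Proposition \ref{finite} and Theorem \ref{ratio}.

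If $H>1/2$, then $T^{2-2H}\E(\nu_n(\varphi_j)^2)\to\sigma^2\langle R1,\varphi_j\rangle^2$ by Lemma \ref{red}, and these limits sum to $\sigma^2\|R1\|^2$. By (\ref{nvv}), $1-\lambda_H=\var(B_1-\int w_HdB)>0$.

For kernel estimators, use the same limits with $\varphi=e_\xi$, Plancherel's theorem and Fatou's lemma.
\end{proof}

\noindent
{\bf Remarks:}
\begin{enumerate}
\item Unless $f$ is a finite combination of the $\varphi_j$'s, consistency forces $\widehat m\to\infty$. Then no model selection rule makes $\widehat f_{\widehat m}$ efficient.
\item The limit in Theorem \ref{ratio} is about $0.97$, $0.86$, $0.68$ and $0.41$ for $H=0.4$, $0.3$, $0.2$ and $0.1$. It tends to $1$ as $H\to1/2$, in agreement with \cite{K04}, and to $0$ as $H\to0$. It describes the high frequencies, and is not the ratio of the integrated risks.
\item In case (B) the loss is small, since for instance $\lambda_{3/4}\approx0.98$. In case (C), the risk of the usual estimators exceeds the optimal one by a factor of order at least $T^{2H-1}$.
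\end{enumerate}

\begin{thebibliography}{99}
\bibitem{A74} R.K. Adenstedt. {\it On Large-Sample Estimation for the Mean of a Stationary Random Sequence.} The Annals of Statistics 2, 1095-1107, 1974.
\bibitem{ANPS} C. Amorino, E. Nualart, F. Panloup and J. Sieber. {\it Fast Convergence Rates for Estimating the Stationary Density in SDEs Driven by a Fractional Brownian Motion with Semi-Contractive Drift.} arXiv:2408.15904, 2024.
\bibitem{BKPV} K. Bertin, N. Klutchnikoff, F. Panloup and M. Varvenne. {\it Adaptive Estimation of the Stationary Density of a Stochastic Differential Equation Driven by a Fractional Brownian Motion.} Statistical Inference for Stochastic Processes 23, 271-300, 2020.
\bibitem{dB} C. de Boor. {\it A Practical Guide to Splines.} Revised edition, Springer, 2001.
\bibitem{C18} K. Chiba. {\it LAN Property for Stochastic Differential Equations Driven by Fractional Brownian Motion of Hurst Parameter $H\in(1/4,1/2)$.} Preprint, 2018.
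\bibitem{CT22} K. Chiba and T. Takabatake. {\it Asymptotically Efficient Estimation of Ergodic Rough Fractional Ornstein-Uhlenbeck Process under Continuous Observations.} arXiv:2204.03271, 2022.
\bibitem{DT89} H. Dehling and M.S. Taqqu. {\it The Empirical Process of some Long-Range Dependent Sequences with an Application to $U$-Statistics.} The Annals of Statistics 17, 1767-1783, 1989.
\bibitem{GKN} M.J. Garrido-Atienza, P.E. Kloeden and A. Neuenkirch. {\it Discretization of Stationary Solutions of Stochastic Systems Driven by Fractional Brownian Motion.} Applied Mathematics and Optimization 60, 151-172, 2009.
\bibitem{H05} M. Hairer. {\it Ergodicity of Stochastic Differential Equations Driven by Fractional Brownian Motion.} The Annals of Probability 33, 703-758, 2005.
\bibitem{HNZ} Y. Hu, D. Nualart and H. Zhou. {\it Parameter Estimation for Fractional Ornstein-Uhlenbeck Processes of General Hurst Parameter.} Statistical Inference for Stochastic Processes 22, 111-142, 2019.
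\bibitem{K04} Yu.A. Kutoyants. {\it Statistical Inference for Ergodic Diffusion Processes.} Springer, 2004.
\bibitem{LPS} X.-M. Li, F. Panloup and J. Sieber. {\it On the (Non-)Stationary Density of Fractional-Driven Stochastic Differential Equations.} arXiv:2204.06329, 2022.
\bibitem{LNT} Y. Liu, E. Nualart and S. Tindel. {\it LAN Property for Stochastic Differential Equations with Additive Fractional Noise and Continuous Time Observation.} arXiv:1509.00003, 2015.
\bibitem{M21} N. Marie. {\it Projection Estimators of the Stationary Density of a Differential Equation Driven by the Fractional Brownian Motion.} arXiv:2104.01144, 2021.
\bibitem{NVV} I. Norros, E. Valkeila and J. Virtamo. {\it An Elementary Approach to a Girsanov Formula and Other Analytical Results on Fractional Brownian Motions.} Bernoulli 5, 571-587, 1999.
\bibitem{N06} D. Nualart. {\it The Malliavin Calculus and Related Topics.} Second edition, Springer, 2006.
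\bibitem{PP26} G. Pag\`es and F. Panloup. {\it Convergence Rate of the Occupation Measure of Classes of Ergodic Processes toward their Invariant Distribution in Mean Wasserstein Distance.} arXiv:2605.05986, 2026.
\bibitem{SW07} A. Schick and W. Wefelmeyer. {\it Uniformly Root-$n$ Consistent Density Estimators for Weakly Dependent Invertible Linear Processes.} The Annals of Statistics 35, 815-843, 2007.
\bibitem{VW} A.W. van der Vaart and J.A. Wellner. {\it Weak Convergence and Empirical Processes.} Springer, 1996.
\end{thebibliography}
\end{document}
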